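# Optimal Sample Complexity for Learning Non-parametric Choice Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Nguyen and Nguyen learn binary choice forests on $n$ products to squared error $\varepsilon$ from $\tilde O(\log n/\varepsilon^4)$ observed purchases. We give a polynomial-time algorithm that uses $O(\log n/\varepsilon^2)$ purchases, and we prove that this is optimal up to a constant factor whenever $\varepsilon\ge 1/\mathrm{poly}(n)$. The algorithm is non-adaptive, tolerates arbitrary misspecification, and works under any product distribution whose marginals are bounded away from 0 and 1. For decision forests with leaf-size $s$ it uses $O(s^{1+\delta}\log n/\varepsilon^2)$ purchases for any fixed $\delta>0$, against a lower bound of $\Omega(s\log n/\varepsilon^2)$. We also determine, up to a constant factor, the sample complexity of learning sparse, low-degree, vector-valued functions.

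## 1 Introduction

A non-parametric choice model describes a population as a mixture of simple customers, such as rankings (Farias et al., 2013) or decision trees (Chen and Mišić, 2022). To estimate it, a seller offers assortments and observes one purchase from each. The cost of the experiment is the number of customers.

Song et al. (2024) approached this problem with discrete Fourier analysis. Their main result, Theorem 6, learns a vector-valued function that is close to an $s$-sparse function of degree $d$ from $O(ds^2\log n\,\log(sd\log n)/\varepsilon^2)$ samples. Their Theorem 7 deduces a bound of $\tilde O(\log n/\varepsilon^4)$ for choice functions. Its proof covers mixtures of trees with one test per level, which they call binary choice forests. The theorem is stated for all choice functions, but in that generality exponentially many samples are needed (Proposition 1).

We replace both bounds by optimal ones and keep the running time polynomial. In the table, $M=\sum_{i\le d}\binom ni$, so $\log(eM/s)=O(d\log n)$.

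| Class | Song et al. | This paper | Lower bound (this paper) |
|---|---|---|---|
| $s$-sparse, degree $d$ | $\tilde O(ds^2\log n/\varepsilon^2)$ | $O(s\log(eM/s)/\varepsilon)$ | $\Omega(s\log(eM/s)/\varepsilon)$ |
| Binary choice forests | $\tilde O(\log n/\varepsilon^4)$ | $O(\log n/\varepsilon^2)$ | $\Omega(\log n/\varepsilon^2)$ |
| Forests of leaf-size $s$ | $\tilde O(s^4\log n/\varepsilon^4)$ | $O(s^{1+\delta}\log n/\varepsilon^2)$ | $\Omega(s\log n/\varepsilon^2)$ |
| Ranking models | $\tilde O(\log n/\varepsilon^4)$ | $O(\log(1/\varepsilon)/\varepsilon^2)$ | not addressed |

In the first three rows, our algorithms fix all assortments in advance, while the lower bounds allow adaptivity. These algorithms are also agnostic: whatever the target, their error exceeds that of the best member of the class by at most $\varepsilon$.

The forest bounds are the main contribution, and they do not follow from the first row. Combined with the sparsity estimates of Song et al., that row loses a factor $\log^3(1/\varepsilon)$ for binary choice forests. For leaf-size $s$, it cannot give a dependence better than $s^2$ (Example 1).

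We therefore have to find Fourier bases whose coefficients are too small to be detected individually. We split the products into a constant number of random blocks, and search each block after fixing the other products at random. This yields a polynomial-size list of bases, which is too long for separate estimation of its coefficients. From the list we build a dictionary in which the projection of every shallow leaf has a representation with small coefficients. A convex program over the dictionary then attains the stated bounds.

### 1.1 Related works

The closest work is Song et al. (2024), whose data model and loss we adopt. Theorem numbers and bounds refer to their January 2024 version.

Fourier learning with queries goes back to Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). Gopalan et al. (2008) combined it with convex optimization to learn decision trees agnostically, and Kalai et al. (2009) treated product distributions. Bshouty and Haddad-Zaknoon (2019) learn one tree of depth $d$ in polynomial time from $\tilde O(4^d)+2^d\log n$ noiseless queries. Amrollahi et al. (2019) recover real-valued sparse low-degree functions from $O(sd\log n)$ exact values, and they give a robust version with further logarithmic factors. Van Doornmalen et al. (2026) study noisy queries under $L_\infty$ error, where the sample size is polynomial in $n$.

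Our rate for forests has the form familiar from convex aggregation (Juditsky and Nemirovski, 2000; Tsybakov, 2003). Applying aggregation directly would require a search over superpolynomially many trees. What is new here is reaching the rate in polynomial time and showing that adaptive assortments cannot improve it.

Several ingredients are borrowed. Algorithm 1 is a vector-valued form of Rackoff's pairwise independent proof of the Goldreich–Levin theorem (see Goldreich, 2001). It uses the low-degree measurements of Amrollahi et al. and error correction as in Gilbert et al. (2010). Dividing a budget among scales is due to Levin (1987), and Cheraghchi and Lyu (2026) recently used it for sparse Fourier transforms. Gheorghiu (2026) uses a random partition into blocks, with a block-by-block bound on lost correlation, to learn DNFs. His queries form a Cartesian product over the blocks, whereas our costs add over the blocks. We also use soft thresholding (Donoho and Johnstone, 1994) and the median of means (Nemirovski and Yudin, 1983).

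Section 2 fixes notation, and Section 3 constructs the dictionary. Section 4 gives the algorithms and Section 5 the lower bounds. Three auxiliary lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Choice functions

Let $n\ge2$. An assortment is a vector $x\in\{0,1\}^n$. A *choice function* is a map $f:\{0,1\}^n\to\mathbb R^n$ with $0\le f_i(x)\le x_i$ and $\sum_i f_i(x)\le1$. The remaining probability is that of no purchase. Our upper bounds hold for any $f$ with values in the Euclidean unit ball of $\mathbb R^m$.

A *decision tree* tests coordinates of $x$, none twice on a path, and outputs the label of the leaf it reaches. In a choice model the label is $e_i$ for product $i$ and $0$ for no purchase. Our upper bounds allow any label of norm at most 1. The *leaf-size* is the number of leaves.

A *binary choice tree* has at most one internal node at each depth. This is the shape prescribed in Definition 8 of Song et al. A *ranking* is a binary choice tree that scans an ordered list of products and buys the first one offered, if any. *Decision forests*, *binary choice forests* and *ranking models* are convex combinations $\sum_T c_TT$ of the corresponding trees. The number of trees is unrestricted.

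The inputs that reach a leaf form a subcube $C$. We write $V(C)$ for its set of fixed coordinates and $|C|$ for their number.

### 2.2 Discrete Fourier Analysis

Let $\mu$ be a known product distribution on $\{0,1\}^n$ with means $\mu_i\in(0,1)$. It is *$\kappa$-balanced* if every $\mu_i$ lies in $[\kappa,1-\kappa]$. We write $\|\cdot\|$ for the Euclidean norm, and
$$\|f\|_p=(\mathbb E_\mu\|f(x)\|^p)^{1/p},\qquad \langle f,g\rangle=\mathbb E_\mu[f(x)\cdot g(x)].$$
The *error* of $h$ is $\|f-h\|_2^2$. If it is at most $\varepsilon$, then $h$ is *$\varepsilon$-close* to $f$.

The functions
$$\phi_S(x)=\prod_{i\in S}\frac{\mu_i-x_i}{\sqrt{\mu_i(1-\mu_i)}},\qquad S\subseteq[n],$$
form an orthonormal basis. With $\hat f(S)=\mathbb E_\mu[\phi_Sf]\in\mathbb R^m$, we have $\|f\|_2^2=\sum_S\|\hat f(S)\|^2$. For uniform $\mu$, $\phi_S$ is the parity $\chi_S(x)=(-1)^{S\cdot x}$, where sets are identified with vectors over $\mathbb F_2$. A function is *$s$-sparse of degree $d$* if it has at most $s$ nonzero coefficients, all on sets of size at most $d$.

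The *projection* onto a family $\mathcal L$ of sets is $\Pi f=\sum_{S\in\mathcal L}\hat f(S)\phi_S$. For $U\subseteq J\subseteq[n]$, we put
$$f_{J,U}=\sum_{S:\,S\cap J=U}\hat f(S)\phi_S .$$

## 3 Fourier Representation of Decision Forests

### 3.1 A Weighted Leaf Count

We first show that sparsity overstates the complexity of a forest.

**Example 1.** Let $\mu$ be uniform and average $r$ trees. Tree $i$ checks that product 1 is offered and reads an address $a\in\{0,1\}^b$ from $b$ further coordinates. It then buys product 1 if product $j(a,i)$ is offered. The products $j(a,i)$ are new and distinct, and the leaf-size is $s=2^{b+1}+1$.

There are $2^{2b+1}r$ nonzero coefficients involving some $j(a,i)$, each of norm $2^{-b-2}/r$. Their squares sum to $1/(8r)$. For $\varepsilon=1/(16r)$, an $\varepsilon$-close function must use at least half of them, so its sparsity is $\Omega(s^2/\varepsilon)$.

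We use a measure that discounts leaves which are rarely reached.

**Definition 1.** Fix $\eta\in(0,1/4]$ and let $\nu(C)=\mu(C)^{1/2-\eta}\,8^{\eta|C|}$. The *$\eta$-size* of a forest $\sum_Tc_TT$ is
$$\sum_Tc_T\sum_{C\text{ leaf of }T}\nu(C).$$

Collecting equal subcubes, we can write a forest $g$ of $\eta$-size at most $A$ as
$$g=\sum_C\alpha_C1_C,\qquad \alpha_C\in\mathbb R^m,\qquad \sum_C\|\alpha_C\|\,\nu(C)\le A.\tag{1}$$

**Lemma 1.** *For $\kappa,\delta\in(0,1/2]$ there is $\eta=\eta(\kappa,\delta)$ such that, under every $\kappa$-balanced distribution, (1) forests of leaf-size $s$ have $\eta$-size at most $s^{(1+\delta)/2}$, and (2) binary choice forests have $\eta$-size $O_\kappa(1)$.*

*Proof.* Let $b=3/\log_2\frac1{1-\kappa}\ge3$ and $\eta=\delta/(2+2b)$. Since $\mu(C)\le(1-\kappa)^{|C|}=8^{-|C|/b}$, we have $\nu(C)\le\mu(C)^{(1-\delta)/2}$. The leaf probabilities of a tree sum to 1, so concavity gives the first claim. A binary choice tree has at most two leaves at each depth. Its $\eta$-size is therefore at most $2\sum_{k\ge0}(1-\kappa)^{k/4}$. ∎

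### 3.2 A Dictionary for Projected Leaves

Fix a family $\mathcal L$ with projection $\Pi$, and a depth bound $K$. There are too many subcubes of depth $K$ to enumerate. We show that their projections can all be represented in a much smaller dictionary.

Let $t=t(\eta)$ be a positive integer with $(et)^{1/t}\le2^\eta$, and let $b_\eta=\max_{k\ge0}(k+1)4^{-\eta k}$.

**Definition 2.** A pair consisting of a subcube $D$ and a set $R$ is *admissible* if

1. $V(D)$ is a union of at most $t$ members of $\mathcal L$, possibly none;
2. $R=S\setminus V(D)$ for some $S\in\mathcal L$;
3. $|D|+|R|\le K$ and $\Pi(1_D\phi_R)\ne0$.

Its *order* is $w=|D|+|R|+1$. Its *atom* $\psi$ is $\Pi(1_D\phi_R)$, rescaled so that $\|\psi\|_2=1/w$.

There are at most $2^K(|\mathcal L|+1)^{t+1}$ atoms, and at most $(3n)^{w-1}$ of order $w$. The function $1_D\phi_R$ is a product of functions of single coordinates, so each of its coefficients takes $O(n)$ operations to compute.

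**Lemma 2.** *For every subcube $C$ with $|C|\le K$, the function $\Pi1_C$ is a linear combination of atoms whose coefficients have absolute sum at most $b_\eta\nu(C)$.*

*Proof.* Let $V=V(C)$ and $k=|V|$. Start from $W=\emptyset$. While some $S\in\mathcal L$ with $S\subseteq V$ has $|S\setminus W|>k/t$, replace $W$ by $W\cup S$. This stops within $t$ steps.

Write $1_C=1_D1_{D'}$, where $V(D)=W$ and $V(D')=V\setminus W$. Expanding the second factor gives
$$\Pi1_C=\sum_{R\subseteq V\setminus W}\widehat{1_{D'}}(R)\,\Pi(1_D\phi_R).$$
Each summand has $L_2$ norm at most $\mu(D')^{1/2}\mu(D)^{1/2}=\mu(C)^{1/2}$.

If a summand is nonzero, then some $S\in\mathcal L$ satisfies $R\subseteq S\subseteq R\cup W$. Hence $R=S\setminus W$ and $(D,R)$ is admissible. The stopping rule also gives $|R|\le k/t$. The number of nonzero summands is thus at most
$$\sum_{i\le k/t}\binom ki\le t^{k/t}(1+1/t)^k\le2^{\eta k}.$$
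Each is an atom of order at most $k+1$ times a coefficient of absolute value at most $(k+1)\mu(C)^{1/2}$. Finally, $(k+1)2^{\eta k}\mu(C)^{1/2}\le b_\eta\nu(C)$. ∎

## 4 Fourier-based Learning

### 4.1 Data Access Model

A query at $x$ returns a fresh random vector $Y$ with $\mathbb EY=f(x)$ and $\|Y\|\le1$. The *sample oracle* of a choice function is the case in which $Y$ is $e_i$ or $0$, according to the decision of one customer. Other bounded mean-zero noise is covered by rescaling.

An algorithm is *non-adaptive* if it selects all queries before seeing an answer. Time is counted in arithmetic operations, and $\varepsilon\in(0,1/2]$ throughout. If $f$ is a choice function, any output $h$ can be made into one without increasing its error: project each $h(x)$ onto the convex set of choice vectors allowed at $x$.

### 4.2 Learning Sparse and Low-degree Functions

In this subsection $\mu$ is uniform.

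**Theorem 1.** *Let $1\le d\le n$, $M=\sum_{i\le d}\binom ni$ and $1\le s\le M$. There is a non-adaptive algorithm that makes $O(s\log(eM/s)/\varepsilon)$ queries to an arbitrary $f$ and runs in time $\mathrm{poly}(n,m,s,1/\varepsilon)$. With probability at least $0.999$, its output $h$ satisfies*
$$\|f-h\|_2^2\le\min\{\|f-g\|_2^2:\ g\text{ is }s\text{-sparse of degree }d\}+\varepsilon .$$

We identify a basis from parity measurements, some of which may be wrong. Vectors $v_1,\dots,v_L\in\mathbb F_2^n$ form a *$d$-code* if a polynomial-time decoder recovers every $S$ with $|S|\le d$ from $(S\cdot v_j)_{j\le L}$, even after $\rho L$ bits are changed. Here $\rho$ is the constant in the next lemma.

**Lemma 3.** *For an absolute constant $\rho>0$, one can construct in polynomial time (a) a $d$-code of length $O(d\log n)$, deterministically, and (b) a $d$-code of length $O(d\log(en/d))$, with probability at least $1-10^{-4}$.*

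> **ALGORITHM 1: Locate**
>
> **Input:** an oracle for $f$, a $d$-code $v_1,\dots,v_L$, and $\theta\in(0,1]$.
>
> 1. Let $B=2^b$ be the least power of two with $B\ge9(1+1/\rho)/\theta^2$. Draw $x_0\in\mathbb F_2^n$ and $H\in\mathbb F_2^{n\times b}$ uniformly. Set $v_0=0$.
> 2. For $0\le j\le L$ and $u\in\mathbb F_2^b$, query $x_0+v_j+Hu$ and call the answer $Y_{j,u}$.
> 3. For each $c\in\mathbb F_2^b$, compute $F_j(c)=B^{-1}\sum_u(-1)^{c\cdot u}Y_{j,u}$. Decode the word whose $j$th bit is $1[F_j(c)\cdot F_0(c)<0]$.
> 4. Return the decoded sets of size at most $d$.

**Lemma 4.** *Locate makes $O(L/\theta^2)$ queries and returns $O(1/\theta^2)$ sets. It misses a given $S$ with $|S|\le d$ with probability at most $\theta^2/\|\hat f(S)\|^2$.*

*Proof.* Let $c=H^\top S$ and $G_j=\chi_S(x_0+v_j)F_j(c)$. Then $G_j$ is the average of $\chi_S(x)Y$ over the $B$ queries $x=x_0+v_j+Hu$. These points are uniform and pairwise independent, so $\mathbb E\|G_j-\hat f(S)\|^2\le1/B$.

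Call $j$ bad if $\|G_j-\hat f(S)\|>\|\hat f(S)\|/3$. This has probability at most $9/(B\|\hat f(S)\|^2)$. If neither $0$ nor $j$ is bad, then
$$G_j\cdot G_0\ge(1-\tfrac23-\tfrac19)\|\hat f(S)\|^2>0,$$
so the $j$th bit equals $S\cdot v_j$. Thus $S$ is missed only if $0$ is bad or more than $\rho L$ other indices are bad. By Markov's inequality, this has probability at most $9(1+1/\rho)/(B\|\hat f(S)\|^2)$. ∎

*Proof of Theorem 1.* Set $\theta^2=10^{-5}\varepsilon/s$. If $M\le s^2$, let $\mathcal L$ consist of all sets of size at most $d$. Otherwise obtain $\mathcal L$ from Locate with the code of Lemma 3(b), and condition on that code being valid. Since $M\ge\max\{2^d,(n/d)^d\}$, the code has length $O(\log M)=O(\log(eM/s))$.

Make $N=\lceil8\ln(eM/s)/\theta^2\rceil$ further independent uniform queries, and let $\tilde f(S)$ be the average of $\chi_S(x)Y$. For $S\in\mathcal L$, let $\hat h(S)$ be the point of least norm within distance $\theta$ of $\tilde f(S)$. All other coefficients of $h$ are zero.

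Let $r_S=(\|\tilde f(S)-\hat f(S)\|-\theta)_+$. If $r_S=0$, then $\hat h(S)$ is the projection of $0$ onto a ball of radius $\theta$ containing $\hat f(S)$. The map $\tilde f(S)\mapsto\hat h(S)$ is 1-Lipschitz, so in general
$$\|\hat h(S)-\hat f(S)\|\le\min\{\|\hat f(S)\|,2\theta\}+r_S\qquad(S\in\mathcal L).$$
Let $\mathcal S$ be the support of a best $g$. Parseval's identity gives $\|f-h\|_2^2\le\|f-g\|_2^2+4s\theta^2+Z$, where
$$Z=\sum_{S\in\mathcal S\setminus\mathcal L}\|\hat f(S)\|^2+\sum_{|S|\le d}(4\theta r_S+r_S^2).$$

The first sum has expectation at most $s\theta^2$ by Lemma 4. For the second, note that $\mathbb E\|\tilde f(S)-\hat f(S)\|\le N^{-1/2}\le\theta/2$. One sample changes this norm by at most $2/N$, so the bounded differences inequality yields
$$\Pr[r_S>u]\le e^{-N(\theta/2+u)^2/2}\le(s/M)\,e^{-Nu^2/2}\qquad(u\ge0).$$
Integrating, $\mathbb E(4\theta r_S+r_S^2)\le3\theta^2s/M$. Hence $\mathbb EZ\le4s\theta^2$, and $Z\le0.4\varepsilon$ with probability at least $1-10^{-4}$. ∎

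### 4.3 Learning Decision Forests

We now state our main result.

**Theorem 2.** *Fix $\kappa,\delta\in(0,1/2]$ and let $\mu$ be $\kappa$-balanced. For each class $\mathcal G$ below there is a non-adaptive algorithm which, for every $f$, outputs $h$ with*
$$\|f-h\|_2^2\le\min_{g\in\mathcal G}\|f-g\|_2^2+\varepsilon$$
*with probability at least $1-2\cdot10^{-4}$.*

1. *For binary choice forests, it uses $O_\kappa(\log n/\varepsilon^2)$ queries and time $\mathrm{poly}(n,m,1/\varepsilon)$.*
2. *For forests of leaf-size at most $s$, it uses $O_{\kappa,\delta}(s^{1+\delta}\log n/\varepsilon^2)$ queries and time $\mathrm{poly}(n,m,s,1/\varepsilon)$.*

*The degrees of the polynomials depend only on $\kappa$ and $\delta$.*

By Lemma 1, this is a special case of the following statement.

**Theorem 3.** *Let $\mu$ be any product distribution, $\eta\in(0,1/4]$ and $A\ge1$. There is a non-adaptive algorithm with $O_\eta(A^2\log n/\varepsilon^2)$ queries and time $(nmA/\varepsilon)^{O_\eta(1)}$ that has the following guarantee. For every $f$ and every forest $g$ of $\eta$-size at most $A$, its output satisfies $\|f-h\|_2^2\le\|f-g\|_2^2+\varepsilon$ with probability at least $1-2\cdot10^{-4}$.*

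#### 4.3.1 Identifying Fourier Bases Block by Block

Define $p<2<p'$ by $1/p=1/2+\eta$ and $1/p'=1/2-\eta$. Let $a=1+p/2$, so that $p<a<2$. Within a block $J$, we look for the sets $U$ for which $\|f_{J,U}\|_p$ is large. Taking $p<2$ makes the costs of the different scales summable.

For $\omega=(x,x')$ drawn from $\mu\times\mu$, define $f^\omega(u)=f(y)$ for $u\in\{0,1\}^n$. Here $y_i=x_i'$ if $i\in J$ and $u_i=1$, and $y_i=x_i$ otherwise. A query to $f^\omega$ is one query to $f$. The coefficients of $f^\omega$ are always taken under the uniform distribution on $u$.

> **ALGORITHM 2: BlockLocate**
>
> **Input:** an oracle for $f$, a block $J$, and $\lambda\in(0,1/2]$.
>
> 1. For each $1\le d\le n$ and $\ell\ge0$ with $\theta_{d,\ell}:=2^{d+\ell}\lambda<1$, repeat the following $\lceil2^{a\ell}\rceil$ times independently. Draw $\omega$, and run Locate on $f^\omega$ with threshold $\theta_{d,\ell}/2$ and the $d$-code of Lemma 3(a).
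> 2. Return $\emptyset$ and all subsets of $J$ that were found.

**Lemma 5.** *BlockLocate makes $O_\eta(\log n/\lambda^2)$ queries and returns $O_\eta(1/\lambda^2)$ sets. For every $U\subseteq J$,*
$$\Pr[U\text{ is missed}]\cdot\|f_{J,U}\|_p=O_\eta(4^{|U|}\lambda).$$

*Proof.* The first two bounds follow from Lemma 4, because $\sum_{d,\ell}d\,2^{a\ell}4^{-d-\ell}$ converges.

The empty set is never missed, so let $d=|U|\ge1$. We claim that
$$\mathbb E\big[\widehat{f^\omega}(U)\ \big|\ x_U,\ x_{[n]\setminus J}\big]=2^{-d}f_{J,U}(x).\tag{2}$$
By linearity it suffices to take $f=\phi_S$. Then
$$f^\omega(u)=\prod_{i\in S\setminus J}\phi_i(x)\prod_{i\in S\cap J}\left(\frac{\phi_i(x)+\phi_i(x')}2+(-1)^{u_i}\frac{\phi_i(x)-\phi_i(x')}2\right).$$
The coefficient at $U$ vanishes unless $U\subseteq S\cap J$. Averaging it over $x'$ and $x_{J\setminus U}$ gives zero unless $S\cap J=U$, in which case it gives $2^{-d}\phi_S(x)$. This proves (2).

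Put $Z=\|\widehat{f^\omega}(U)\|\le1$. By (2) and Jensen's inequality, $\|f_{J,U}\|_p\le2^d(\mathbb EZ^p)^{1/p}$.

Let $\beta$ be the probability of missing $U$, and let $\pi_\ell=\Pr[Z>\theta_{d,\ell}]$. By Lemma 4, a run with parameters $(d,\ell)$ finds $U$ with probability at least $3\pi_\ell/4$. Hence
$$\beta\pi_\ell\le\pi_\ell\exp(-\tfrac34\pi_\ell2^{a\ell})\le2^{-a\ell}.$$
This also holds when $\theta_{d,\ell}\ge1$, since then $\pi_\ell=0$. Consequently,
$$\beta\,\mathbb EZ^p\le\theta_{d,0}^p+\sum_{\ell\ge0}\theta_{d,\ell+1}^p\,\beta\pi_\ell\le(2^d\lambda)^p\Big(1+2^p\sum_{\ell\ge0}2^{(p-a)\ell}\Big).$$
The series converges because $a>p$. Taking $p$th roots and using $\beta\le\beta^{1/p}$ proves the lemma. ∎

Now assign each product independently and uniformly to one of $q=\lceil6/\eta\rceil$ blocks $J_1,\dots,J_q$. Let $\mathcal L_j$ be the output of BlockLocate on $J_j$, and define
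$$\mathcal L=\{U_1\cup\dots\cup U_q:\ U_j\in\mathcal L_j\}.\tag{3}$$
This list has size $(1/\lambda)^{O_\eta(1)}$ and costs only $O_\eta(\log n/\lambda^2)$ queries. Projecting $f$ onto it nearly preserves the correlation with each leaf.

**Lemma 6.** *Let $\Pi$ be the projection onto (3). For every subcube $C$,*
$$\mathbb E_{\mathcal L}\,\big\|\mathbb E_\mu[1_C\,(f-\Pi f)]\big\|=O_\eta(\lambda\,\nu(C)).$$

*Proof.* Let $V=V(C)$ and $k=|V|$. Let $\Pi_j$ be the projection onto $\{S:S\cap J_j\in\mathcal L_j\}$, so that $\Pi=\Pi_1\cdots\Pi_q$. Put $\xi_j=\Pi_1\cdots\Pi_{j-1}1_C$.

The projections commute and are self-adjoint, and $\xi_j$ has coefficients only on subsets of $V$. Telescoping therefore gives
$$\mathbb E_\mu[1_C(f-\Pi f)]=\sum_{j=1}^q\mathbb E_\mu[\xi_j(f-\Pi_jf)]=\sum_{j=1}^q\ \sum_{\substack{U\subseteq V\cap J_j\\U\notin\mathcal L_j}}\mathbb E_\mu[\xi_j\,f_{J_j,U}].$$

We have $\|\xi_j\|_2\le\mu(C)^{1/2}$. Also, $1_C=\prod_{i\in V}(m_i\pm(x_i-\mu_i))$ with $m_i\in\{\mu_i,1-\mu_i\}$. Each of its $2^k$ Fourier terms is thus bounded by 1, and $\|\xi_j\|_\infty\le2^k$. Whatever the lists are, it follows that
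$$\|\xi_j\|_{p'}\le\|\xi_j\|_2^{1-2\eta}\|\xi_j\|_\infty^{2\eta}\le\mu(C)^{1/2-\eta}4^{\eta k}.$$

Condition on the partition. By Hölder's inequality and Lemma 5, the expected norm is at most
$$O_\eta(\lambda)\,\mu(C)^{1/2-\eta}4^{\eta k}\sum_{j}\sum_{U\subseteq V\cap J_j}4^{|U|}=O_\eta(\lambda)\,\mu(C)^{1/2-\eta}4^{\eta k}\sum_j5^{|V\cap J_j|}.$$
Over the random partition, $\mathbb E\,5^{|V\cap J_j|}=(1+4/q)^k\le2^{\eta k}$. ∎

#### 4.3.2 Learning Algorithm

Set $K=\lceil\eta^{-1}\log_8(1/\lambda)\rceil$. The normalization of the atoms lets us estimate all their correlations with $f$ from one sample.

**Lemma 7.** *Fix $\mathcal L$. From $O_\eta(\log n/\lambda^2)$ independent queries drawn from $\mu$, one can compute vectors $y_\psi$ such that, with probability at least $1-10^{-4}$, every atom satisfies $\|y_\psi-\mathbb E_\mu[\psi f]\|\le3\lambda$. The time is polynomial in $n$, $m$, $1/\lambda$, $|\mathcal L|$ and the number of atoms.*

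> **ALGORITHM 3: LearnForest**
>
> **Input:** an oracle for $f$, and $\eta,A,\varepsilon$.
>
> 1. Set $A'=b_\eta A$ and $\lambda=c_\eta\varepsilon/A$, for a small constant $c_\eta>0$.
> 2. Construct the list (3) and its atoms with depth bound $K$.
> 3. Compute the vectors $y_\psi$ from an independent sample.
> 4. For $z=(z_\psi)$ with $z_\psi\in\mathbb R^m$, write $h_z=\sum_\psi z_\psi\psi$. Minimize $\Phi(z)=\|h_z\|_2^2-2\sum_\psi z_\psi\cdot y_\psi$ subject to $\sum_\psi\|z_\psi\|\le A'$, to additive accuracy $\lambda A'$.
> 5. Return $h=h_z$.

*Proof of Theorem 3.* No query depends on an answer. Lemmas 5 and 7 give the query bound. The number of atoms is $(1/\lambda)^{O_\eta(1)}$, and each is given by its coefficients on $\mathcal L$.

For Step 4 we use the Frank–Wolfe method. On a convex function with curvature constant $\Gamma$, its optimality gap after $i$ steps is at most $2\Gamma/(i+2)$ (Jaggi, 2013, Theorem 1). Here $\Gamma=2\max\|h_z-h_{z'}\|_2^2\le8A'^2$, with the maximum over feasible points. Each step only has to find the atom with the largest gradient norm. So $O(A'/\lambda)$ steps suffice, and the time bound follows.

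Write $g$ as in (1). We compare it with the output in three stages.

*Truncation.* Let $g'=\sum_{|C|\le K}\alpha_C1_C$. This is the forest obtained by relabelling deep leaves with $0$, so $\|g'(x)\|\le1$. For $|C|>K$ we have $\mu(C)\le\lambda\nu(C)$. Thus
$$\|f-g'\|_2^2-\|f-g\|_2^2=\langle g-g',\,2f-g-g'\rangle\le4\|g-g'\|_1\le4\lambda A .$$

*Projection.* Since $\|\Pi g'\|_2\le\|g'\|_2$,
$$\|f-\Pi g'\|_2^2-\|f-g'\|_2^2\le2\langle f-\Pi f,\,g'\rangle\le2\sum_C\|\alpha_C\|\,\big\|\mathbb E_\mu[1_C(f-\Pi f)]\big\| .$$
The right side is nonnegative, and its expectation is $O_\eta(\lambda A)$ by Lemma 6 and (1). By Markov's inequality, it is $O_\eta(\lambda A)$ with probability at least $1-10^{-4}$.

*Fitting.* By Lemma 2 and (1), $\Pi g'=h_{z^*}$ for a feasible $z^*$. On the event of Lemma 7, every feasible $z$ satisfies
$$\big|\Phi(z)+\|f\|_2^2-\|f-h_z\|_2^2\big|\le6\lambda A'.$$
Hence $\|f-h\|_2^2\le\|f-\Pi g'\|_2^2+13\lambda A'$.

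The three losses add up to $O_\eta(\lambda A)$, which is at most $\varepsilon$ when $c_\eta$ is small enough. ∎

### 4.4 Learning Ranking Models Independently of $n$

In a ranking model, a product affects demand for other products only by being bought. One preliminary round therefore reveals the products that matter.

**Theorem 4.** *Under the uniform distribution, every ranking model is learnable to error $\varepsilon$, with probability at least $0.999$, from $O(\log(1/\varepsilon)/\varepsilon^2)$ sample-oracle queries in two rounds. The time is $\mathrm{poly}(n,1/\varepsilon)$.*

*Proof.* Offer $N=\lceil c/\varepsilon^2\rceil$ uniform assortments. Let $I$ contain products 1 and 2 and all products bought, and let $f^I=\mathbb E[f\mid x_I]$.

Adding product $j$ changes the decision of a ranking only if that ranking then buys $j$. Therefore
$$\sum_{S\ni j}\|\hat f(S)\|^2=\tfrac14\mathbb E\|f(x^{j\gets1})-f(x^{j\gets0})\|^2\le\mathbb Ef_j(x^{j\gets1})^2=2\|f_j\|_2^2 .$$

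Let $\pi_{jk}$ be the weight of the rankings that list $j$ in position $k$, and put $p_j=\mathbb Ef_j=\sum_k\pi_{jk}2^{-k}$. The triangle, Cauchy–Schwarz and Jensen inequalities give
$$\|f_j\|_2^2\le\Big(\sum_k\pi_{jk}2^{-k/2}\Big)^2\le p_j^{3/4}\sum_k\pi_{jk}2^{-k/4}.$$
Since $(1-p_j)^Np_j^{3/4}\le N^{-3/4}$ and $\sum_j\pi_{jk}\le1$,
$$\mathbb E\|f-f^I\|_2^2\le2\sum_j(1-p_j)^N\|f_j\|_2^2=O(N^{-3/4}).$$
For a large constant $c$, this error is at most $\varepsilon/2$ with probability at least $1-10^{-4}$.

The function $f^I$ is a binary choice forest on at most $N+2$ variables, with labels in $\mathbb R^n$. We query it by filling in the other coordinates at random. Apply Theorem 2 with accuracy $\varepsilon/2$. The two errors add by orthogonality. ∎

## 5 Lower Bounds

In this section $\mu$ is uniform. Algorithms may be adaptive and computationally unbounded. We use a variant of the methods of Assouad and Fano.

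**Lemma 8.** *Let $z$ be uniform on $[Q]^I$ with $Q\ge2$, and let a query $x$ return a bit of mean $P_z(x)$. Suppose that for each $i\in I$ there are a set $X_i$ and a function $P_z^i$, not depending on $z_i$, such that*

1. *$P_z^i=P_z$ outside $X_i$;*
2. *$P_z^i\in[1/4,3/4]$ and $|P_z-P^i_z|\le\gamma$ on $X_i$.*

*Suppose also that each $x$ lies in at most $\Delta$ of the sets $X_i$. An algorithm that correctly guesses an expected fraction of at least $3/4$ of the coordinates of $z$ needs at least $|I|\ln Q/(32\Delta\gamma^2)$ queries.*

### 5.1 Decision Forests

**Theorem 5.** *Fix an integer $c\ge1$. Let $n\ge n_0(c)$ and $n^{-c}\le\varepsilon\le\varepsilon_0(c)$. Learning a choice function to error $\varepsilon$ with probability $0.9$ requires*

1. *$\Omega_c(\log n/\varepsilon^2)$ sample-oracle queries for binary choice forests;*
2. *$\Omega_c(s\log n/\varepsilon^2)$ such queries for forests of leaf-size at most $s$, where $c+3\le s\le2^{n/2}$.*

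*Proof.* Let $k=c+1$ and $r=\lfloor4^{-k-2}/(10\varepsilon)\rfloor\ge1$. For the first claim take $b=0$. For the second take $b=\lfloor\log_2\frac{s-1}{k+1}\rfloor$.

Reserve product 1 and $b$ address products. Among the $k$-subsets of the other products, fix $r$ disjoint families, each of size $Q=\lfloor\binom{n-1-b}{k}/r\rfloor$. For large $n$, we have $Q\ge\sqrt n$. For each $a\in\{0,1\}^b$ and $i\in[r]$, choose $S_{a,i}$ independently and uniformly from family $i$.

Tree $i$ buys nothing if product 1 is absent. Otherwise it reads the address $a$ and tests the products of $S_{a,i}$ in turn. It leaves without buying as soon as one of them is offered, and buys product 1 if none is. It has $1+2^b(k+1)$ leaves, and for $b=0$ it is a binary choice tree.

Give each of these trees weight $1/(2r)$. Give weight $1/4$ to a customer who buys product 1 whenever it is offered, and weight $1/4$ to one who never buys. Only product 1 is ever bought, and at address $a$,
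$$f_1(x)=x_1\Big(\frac14+\frac1{2r}\sum_{i=1}^r1[x_{S_{a,i}}=0]\Big).$$

Restrict to $x_1=1$ and address $a$. Within family $i$, the restriction of $f_1$ has coefficient $\zeta=2^{-k-1}/r$ at $S_{a,i}$ and zero elsewhere. Given the learner's output $h$, guess the member of the family at which the restriction of $h_1$ has its largest coefficient.

Each wrong guess contributes at least $2^{-b-1}\zeta^2/2$ to the error. If a fraction $\tau$ of the $2^br$ guesses is wrong, the error is therefore at least $\tau4^{-k-2}/r\ge10\tau\varepsilon$. So the expected fraction of correct guesses is at least $0.9\cdot0.9>3/4$.

Apply Lemma 8 with $X_{a,i}=\{x:x_1=1\text{ and the address is }a\}$. The function $P^{a,i}$ is $f_1$ with the term $(a,i)$ deleted. Then $|I|=2^br$, $\Delta=r$ and $\gamma=1/(2r)$. At least $2^br^2\ln Q/8$ queries are needed, which proves both claims. ∎

### 5.2 Sparse and Low-degree Functions

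**Theorem 6.** *Let $1\le d\le n$, $1\le s\le M$ and $\varepsilon\le10^{-10}$. Suppose an algorithm attains error $2\varepsilon$ with probability $0.9$, from answers in $\{-1,1\}$, for every $f:\{0,1\}^n\to[-1,1]$ that is $\varepsilon$-close to an $s$-sparse function of degree $d$. Then it makes $\Omega(s\log(eM/s)/\varepsilon)$ queries.*

*Proof.* Fix $s$ disjoint families, each of $\lfloor M/s\rfloor$ sets of size at most $d$. Let $z_i=(S_i,\sigma_i)$ be a uniform member of family $i$ together with a uniform sign, so $Q=2\lfloor M/s\rfloor$. Put $\zeta^2=1200\varepsilon/s$ and $g=\zeta\sum_i\sigma_i\chi_{S_i}$. Let $f$ be $g$ clipped to $[-1/2,1/2]$.

For fixed $x$, the value $g(x)/\zeta$ is a sum of $s$ independent signs. Hence
$$\mathbb E_z\|f-g\|_2^2\le4\,\mathbb E_{z,x}\,g(x)^4\le12(1200\varepsilon)^2\le\varepsilon/100 .$$
So $f$ is $\varepsilon$-close to $g$ with probability at least $0.99$. When this holds and the learner succeeds, $\|h-g\|_2^2\le6\varepsilon$.

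The $Q$ possible coefficient vectors of $g$ on a family are at least $\sqrt2\,\zeta$ apart. Guess the one nearest to that of $h$. A wrong guess contributes at least $\zeta^2/2$ to $\|h-g\|_2^2$, so at most $s/100$ guesses are wrong. The expected fraction of correct guesses is at least $0.99^2\cdot0.9>3/4$.

Apply Lemma 8 with $P_z=(1+f)/2$, and obtain $P_z^i$ by deleting term $i$ before clipping. Here $X_i=\{0,1\}^n$, $\Delta=|I|=s$ and $\gamma=\zeta/2$. The resulting bound is $\ln Q/(8\zeta^2)=\Omega(s\log(eM/s)/\varepsilon)$. ∎

The same bound holds for choice functions, with parameters $(n+1,\,d+1,\,2s+2,\,\varepsilon/8)$ in place of $(n,d,s,\varepsilon)$. To see this, add one product, and let it be the only one bought, with probability $x_{n+1}(1+f(x))/2$.

### 5.3 Arbitrary Choice Functions

**Proposition 1.** *An algorithm that learns every choice function to error $1/32$ with probability $0.999$ needs more than $2^{n-2}$ queries.*

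*Proof.* Let $f_1(x)=x_1B(x)$ for a uniformly random $B:\{0,1\}^n\to\{0,1\}$, and let $f_i=0$ for $i>1$. We may assume that $h_1\in[0,1]$ and $h_i=0$ for $i>1$.

After $2^{n-2}$ queries, at least a quarter of all assortments contain product 1 and have not been queried. On each of them the expected squared error is at least $1/4$. The expected error is thus at least $1/16$, whereas the guarantee would bound it by $1/32+0.001$. ∎

Theorem 7 of Song et al. therefore needs a restriction on the target. The representation theorem of Chen et al. (2019), on which it relies, uses unrestricted binary trees rather than trees with one test per level. For an arbitrary choice function, the agnostic guarantee of Theorem 2 still applies.

## 6 Conclusion

At inverse-polynomial accuracy, binary choice forests have sample complexity $\Theta(\log n/\varepsilon^2)$. Sparse low-degree functions have sample complexity $\Theta(s\log(eM/s)/\varepsilon)$. Both rates are attained in polynomial time by experiments fixed in advance.

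For forests of leaf-size $s$, a factor $s^\delta$ separates our bounds, and we do not know whether it can be removed in polynomial time. The degree of the running time in Theorem 2 is also large, and we have not tried to reduce it.

## Appendix

### A Omitted Proofs in Section 4

#### A.1 Proof of Lemma 3

For an absolute $\rho>0$ and every $r$, there is an explicit linear encoding of $r$ bits into $O(r)$ bits that can be decoded from a fraction $\rho$ of errors in polynomial time (Justesen, 1972). It therefore suffices to give a binary matrix $P$, with the stated order of rows, such that $S$ can be recovered efficiently from $PS$ whenever $|S|\le d$.

If $2d\ge n$, take the identity. Otherwise, for (a), take the parity-check matrix of a shortened binary BCH code correcting $d$ errors. It has at most $d\lceil\log_2(n+1)\rceil$ rows and a polynomial-time syndrome decoder (MacWilliams and Sloane, 1977).

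For (b) we follow Sipser and Spielman (1996). Take $D\ge4$ groups of $128d$ rows. In each column, place a 1 at an independent uniform position in each group.

Expose the ones of a fixed set of $k\le2d$ columns in turn. Each lands in an already occupied row with conditional probability at most $k/(128d)$. The probability that some set of $k$ columns has at least $kD/4$ such collisions is at most
$$\binom nk2^{kD}\Big(\frac k{128d}\Big)^{kD/4}\le\Big(\frac nd\,4^{1-D/4}\Big)^k .$$
For a suitable $D=O(\log(en/d))$, the sum over $k$ is below $10^{-4}$. Outside this event, every set of $1\le k\le2d$ columns has more than $kD/2$ rows that meet it exactly once.

To decode, start from $S'=\emptyset$. Call a row violated if $PS$ and $PS'$ differ there. While some column has more than $D/2$ violated rows, flip its membership in $S'$. The number of violated rows starts at no more than $dD$ and strictly decreases.

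The size of $S\triangle S'$ changes by one at each step. It never reaches $2d$, since that would force more than $dD$ violated rows. While $S\triangle S'$ is nonempty, one of its columns can be flipped. So the procedure ends at $S'=S$. ∎

#### A.2 Proof of Lemma 7

Let $G_w=\lceil8w\ln(10^5n)\rceil$. Since $K+1=O_\eta(1/\lambda^2)$, we can choose $N=O_\eta(\log n/\lambda^2)$ such that $N\ge G_w$ and $2G_w/(w^2N)\le\lambda^2/4$ for all $1\le w\le K+1$.

For an atom $\psi$ of order $w$, form $G_w$ disjoint groups of $\lfloor N/G_w\rfloor$ samples, and average $\psi(x)Y$ in each. Because $\|\psi\|_2=1/w$, each average has mean squared distance at most $\lambda^2/4$ from $\mathbb E_\mu[\psi f]$. It is thus within $\lambda$ with probability at least $3/4$.

By Hoeffding's inequality, more than half of the averages are within $\lambda$, except with probability $e^{-G_w/8}\le(10^5n)^{-w}$. Let $y_\psi$ be an average that is within $2\lambda$ of more than half of the averages, or $0$ if there is none. On the good event such an average exists, and it is within $3\lambda$ of $\mathbb E_\mu[\psi f]$.

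The total failure probability is at most $\sum_{w\ge1}(3n)^{w-1}(10^5n)^{-w}\le10^{-4}$. ∎

### B Omitted Proof in Section 5

#### B.1 Proof of Lemma 8

Suppose the algorithm makes at most $N$ queries, of which $N_i$ lie in $X_i$. Let $\mathbb P$ be the joint law of $z$, the algorithm's coins and the answers. Let $\mathbb P^i$ be the same law when the answers are drawn from $P_z^i$.

The relative entropy of two bits satisfies $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P^i)\le\tfrac{16}3\gamma^2\,\mathbb E_{\mathbb P}N_i .$$

Under $\mathbb P^i$, the guess for $z_i$ is correct with probability $1/Q$. Let $u_i$ be the corresponding probability under $\mathbb P$. By data processing, convexity and $\sum_iN_i\le\Delta N$,
$$\mathrm{kl}\big(\tfrac34,\tfrac1Q\big)\le\frac1{|I|}\sum_i\mathrm{kl}\big(u_i,\tfrac1Q\big)\le\frac{16\gamma^2\Delta N}{3|I|}.$$
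The left side is at least $(\ln Q)/6$. Indeed, it exceeds $0.13$ for $Q=2$, and it is at least $\frac34\ln Q-0.57$ for $Q\ge3$. ∎
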